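# Order and Membership in Black-Box Groups without Large Ree Factors are in SPP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite groups given by generators in the black-box model, where elements have unique $n$-bit encodings and the oracle recognizes valid encodings. We show that order verification and membership are in the counting class SPP, provided that no composition factor of the group is a Ree group ${}^2G_2(q)$ with $q>n$. This bound was previously known for solvable black-box groups. It follows that both problems are in SPP for all matrix groups over all finite fields of characteristic other than 3. The proof uses the classification of finite simple groups, but no derandomization or number-theoretic hypothesis.

## 1 Introduction

This paper concerns two basic questions about a finite group given by generators: how many elements it has, and whether it contains a given element. We study their counting complexity.

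**Groups, teaching assistants and the class SPP.** A language is in SPP if its characteristic function is the *gap* (accepting minus rejecting paths) of a nondeterministic polynomial-time machine. Such languages are low for PP, $\mathrm{C_=P}$ and every $\mathrm{Mod}_k\mathrm{P}$ [13]. In the teaching assistant model of Arvind and Vinodchandran [3], machines of this kind answer a learner's questions about a hidden concept. The model was designed to separate algebraic concepts from Boolean formulae.

Vinodchandran [25] showed that an SPP assistant suffices for learning monotone DNFs. He also observed that one cannot suffice when it is coNP-complete to decide whether two representations are equivalent, unless NP $\subseteq$ SPP. For groups represented by generators, this equivalence problem amounts to membership testing. Our question is whether it is in SPP.

**Prior results on black-box groups.** Babai and Szemerédi [8] introduced black-box groups and put membership in NP. Babai [4] put order verification in AM $\cap$ coAM. Arvind and Vinodchandran [2] showed that both problems are in SPP for abelian groups and low for PP for solvable groups. The closest earlier result is Vinodchandran's SPP bound for solvable groups [24]. Arvind and Kurur [1] gave SPP algorithms for hidden permutation groups.

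The known bounds for nonsolvable groups are of other kinds. Babai, Beals and Seress [5] handle matrix groups in odd characteristic in randomized polynomial time, with oracles for factoring and discrete logarithms. Le Gall, Nishimura and Thakkar [18] put order verification for all black-box groups in QCMA $\cap$ coQCMA. Neither bound is known to imply membership in SPP, or even in $\oplus$P.

**New results.** We prove the SPP bound for every black-box group with no composition factor ${}^2G_2(q)$, $q>n$, where $n$ is the encoding length. As in [18], encodings are unique and the oracle detects invalid ones. The result covers all matrix groups in characteristic other than 3, with the dimension and the field both part of the input. The excluded family is the one left out by the published theorems on short presentations [6, 15, 23].

Like Babai and Szemerédi, we describe a group by a series of subgroups together with presentations of the factors. A group has exponentially many such descriptions, and we must give them integer weights that add up to exactly one. There are three steps.

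1. The input generators are used to remove all freedom in a description, except for the identification of each nonabelian simple factor with a standard copy.
2. We construct presentations of simple groups without finding primitive roots in large characteristic, for which no deterministic method is known. They are proved correct only inside groups of order at most $2^n$, which is enough.
3. We choose an identification one Sylow subgroup at a time, and combine the choices with Bézout coefficients. Negative weights arise here.

Descriptions of groups that are too large are cancelled by the gap expression from the monotone DNF learner of [25].

## 2 Notation and preliminaries

**Complexity theory.** GapP is the class of gaps of nondeterministic polynomial-time machines. It is closed under subtraction, sums of exponentially many terms, and products of polynomially many terms [13]. We write $[P]$ for the truth value of $P$.

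A function is *SPP-computable* if a deterministic polynomial-time algorithm computes it by asking for values of a fixed GapP function, and every value that it asks for is 0 or 1. When inputs satisfy a promise, this is required only under the promise. The first lemma is standard [1, 13].

**Lemma 1.** *If $F$ is SPP-computable, then some GapP function equals $[F(x)=y]$ for all $y$ and all promised $x$.*

*Proof.* Sum over the answer sequences that lead the clocked algorithm to output $y$. For a query with GapP value $f$, multiply by $f$ if the guessed answer is 1 and by $1-f$ otherwise. The correct sequence contributes 1. In any other sequence the first wrong answer contributes a factor 0. □

Thus SPP-computable functions may be used as tests and weights inside GapP functions. All our uses have constant nesting depth. The next lemma isolates the gap expression of [25].

**Lemma 2.** *Let $w$ be a GapP function on strings $z$ of polynomial length. Let $\operatorname{rank}(z)$ be an SPP-computable, polynomially bounded natural number. Suppose that $w$ vanishes on ranks below $j_0$ and sums to 1 on rank $j_0$. Then a GapP function $w^*$, defined without knowledge of $j_0$, agrees with $w$ on rank $j_0$ and vanishes elsewhere.*

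*Proof.* Let $a_j$ be the sum of $w$ on rank $j$, and put $w^*(z)=w(z)\prod_{j<\operatorname{rank}(z)}(1-a_j)$. □

In particular, we can list the solutions of an SPP-computable predicate that has at most polynomially many. To do so, apply Lemma 2 to sorted lists of solutions, giving longer lists smaller rank. We call this *search*. Search factors integers, factors polynomials over finite fields, and finds discrete logarithms. Hence the following are SPP-computable:

- a field of any given order $p^e$ [20];
- a generator of the Sylow $r$-subgroup of its multiplicative group, for polynomially bounded $r$, by repeatedly extracting $r$th roots;
- a primitive element, for polynomially bounded $p$ [21];
- the radical of a matrix algebra over a finite field, and the decomposition of a semisimple module into homogeneous or irreducible summands [19].

**Group theory.** A *black-box group* $\mathcal G$ is a group whose elements are distinct $n$-bit strings. An oracle multiplies and inverts them, and reports an error on other strings. So $|\mathcal G|\le 2^n$. Words in generators are always stored as straight-line programs. We fix one name for each finite simple group, and use the bound $|\mathrm{Out}(T)|=O(\log|T|)$ for nonabelian simple $T$ [14].

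A *polycyclic sequence* for an $r$-group is a generating list $z_1,\dots,z_a$ such that each $R_{j-1}=\langle z_1,\dots,z_{j-1}\rangle$ is normal of index $r$ in $R_j$. Every element is uniquely $z_a^{e_a}\cdots z_1^{e_1}$ with $0\le e_j<r$. Search finds these exponents, and so recognizes polycyclic sequences term by term.

**Definition 1.** A subgroup of $\mathcal G$ is *admissible* if it has no composition factor ${}^2G_2(q)$ with $q>n$.

**Definition 2.** An *$n$-presentation* of $T=\langle t_1,\dots,t_l\rangle$ is a set of relations true in $T$ with the following property. Whenever $y_1,\dots,y_l$ satisfy the relations in a group of order at most $2^n$, the map $t_i\mapsto y_i$ extends to a homomorphism.

**Learning theory.** An SPP assistant is a gap machine that makes membership queries to the target concept and has gap 0 or 1 on every valid target [25]. If the concept is the multiplication table $\{\langle x,y,xy\rangle\}$ of $\mathcal G$, search simulates the group oracle. So for any class of tables of groups all of whose subgroups are admissible, the next theorem supplies SPP assistants for order and membership questions.

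## 3 Order and membership using SPP assistants

**Theorem 1.** *Given $g_1,\dots,g_s,h\in\mathcal G$ such that $G=\langle g_1,\dots,g_s\rangle$ is admissible, the order of $G$, the names of its composition factors, and $[h\in G]$ are SPP-computable.*

The proof uses the following facts, which we establish in Sections 4 and 5.

**Theorem 2.** *Let $1^n$ and the name of a nonabelian simple group $T$ be given, where $|T|\le2^n$ and $T$ is not ${}^2G_2(q)$ with $q>n$. For a fixed copy of $T$ with unique encodings, the following are SPP-computable:*

*(a) membership, multiplication, a list of standard generators, and a word in them for any given element;*

*(b) an $n$-presentation on the standard generators;*

*(c) a transversal of $\mathrm{Inn}(T)$ in $\mathrm{Aut}(T)$.*

*Moreover:*

*(d) there is a GapP function $\omega_T$, uniform in $T$, that sums to 1 on every $\mathrm{Aut}(T)$-orbit of generating tuples of $T$.*

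*Proof (of Theorem 1).* Put $k=n(n+1)$. Let $L\le\mathcal G$, and let $p_1<\dots<p_b$ be the primes dividing $|L|$. A *frame* for $L$ consists of a series $L=L_0\ge\dots\ge L_k=1$ of normal subgroups of $L$ and lists $X_i\subseteq L_{i-1}$, subject to these conditions.

- If $i\equiv j\pmod{b+1}$ with $1\le j\le b$, the layer $L_{i-1}/L_i$ is an elementary abelian $p_j$-group and a semisimple $L$-module. The list $X_i$ maps to a basis.
- If $i\equiv0\pmod{b+1}$, the frame names nonabelian simple groups $T_1,\dots,T_m$ allowed in Theorem 2. The list $X_i$ maps to the image of their standard generators under an isomorphism $T_1\times\dots\times T_m\to L_{i-1}/L_i$.

Layers may be trivial. A frame is written as its names and lists, and has polynomial length.

Each layer has a model, either $\mathbf Z_p^d$ or $T_1\times\dots\times T_m$. Theorem 2 provides an $n$-presentation of the model and a word for each of its elements. Every element of $L$ has a unique *normal form* $W_1(X_1)\cdots W_k(X_k)$, where $W_i$ is the word of an element of the $i$th model.

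**Claim 1.** *Recognizing frames is SPP-computable. So are $|L|$, membership in $L$, and normal forms, given a frame for $L$.*

*Proof (of claim).* Work upwards, stopping at the first failed test. Once $L_i$ has been verified, its normal forms are unique, so search tests membership in it.

Check that $X_i$ normalizes $L_i$ and satisfies the relations of its model modulo $L_i$. This gives a homomorphism from the model onto the layer. For a nonabelian model, it is injective exactly when each simple factor has a generator whose image is outside $L_i$. For an abelian model, test independence one element at a time. Finally check normality in $L$, the types of the layers, and semisimplicity. □

The frame modulo $L_i$ determines relations on $X_1,\dots,X_i$. They equate each relator of a model, and each conjugate of a lower generator by a higher one, with its normal form modulo $L_i$. They have this property:

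$(*)$ A tuple satisfying these relations in a group of order at most $2^n$ generates a subgroup of order at most $|L/L_i|$.

Indeed, the tails of the tuple generate a normal series whose factors are quotients of the models.

A *candidate* is a frame for a group $L$ containing $g_1,\dots,g_s$. Its rank is the pair
$$\Big(\lfloor\log_2|L|\rfloor,\ \sum_i\lfloor\log_2|L_i|\rfloor\Big),$$
ordered lexicographically. There are polynomially many ranks.

**Claim 2.** *There is a series $G=G_0\ge\dots\ge G_k=1$ such that the candidates of least rank are exactly the frames for $G$ with this series.*

*Proof (of claim).* Let $G_i$ be the intersection of all normal subgroups $N$ of $G$, contained in $G_{i-1}$, for which $G_{i-1}/N$ has the form required of layer $i$. Then $G_{i-1}/G_i$ has that form too. Every chief factor has one of the $b+1$ forms, so a nontrivial term shrinks within $b+1$ steps. Hence $G_k=1$. As $G$ is admissible, this series carries a frame.

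A group properly containing $G$ has at least twice its order, so a candidate of least rank has $L=G$. For any frame for $G$ we have $G_i\le L_i$ by induction: $G_{i-1}/(G_{i-1}\cap L_i)$ is isomorphic to a $G$-invariant subgroup of $L_{i-1}/L_i$, and so has the required form. Any strict inclusion increases the rank. □

**Claim 3.** *Some GapP function sums to 1 on the frames for $G$ with the series $(G_i)$.*

*Proof (of claim).* We use a product $w_1\cdots w_k$, where $w_i$ depends only on the input and the frame modulo $G_i$. Write $\bar G=G/G_i$ and $M=G_{i-1}/G_i$. Fix the frame modulo $G_{i-1}$. To extend it to $\bar G$, one chooses lifts $x=(x_1,\dots,x_t)$ of its elements, and the data for the layer $M$. By induction it suffices to make $w_i$ sum to 1 over these extensions. Claim 1 lets us compute in $\bar G$ and $M$.

*Case 1: $M$ is an elementary abelian $p$-group.* We use the linear equations familiar from the computation of complements [11]. The fixed frame gives relators $R$ for $\bar G/M$, and words $W_j$ with $g_j\equiv W_j(x)\pmod M$. Let $\delta(x)$ be the vector of all the elements $R(x)$ and $g_jW_j(x)^{-1}$ of $M$.

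The entries of $\delta(x)$ generate $M$ as a module. To see this, let $M'$ be the submodule that they generate. In $\bar G/M'$ the tuple $x$ satisfies the relations and generates every $g_j$. By $(*)$, $M'=M$.

The map $\delta$ is also injective. Suppose $\delta(x)=\delta(x')$. Let $K\le\bar G\times\bar G$ be generated by the pairs $(x_l,x'_l)$ and the diagonal copy $\Delta$ of $M$. The two coordinates of any element of $K$ agree modulo $M$, so $\Delta$ is normal in $K$ and $|K/\Delta|\le|\bar G|\le2^n$. The pairs satisfy the relations modulo $\Delta$, so $(*)$ gives $|K|\le|\bar G|$. But $K$ contains every $(g_j,g_j)$. Hence $K$ is the diagonal of $\bar G$, and $x=x'$.

Let $A$ be the image of $\mathbf F_p\bar G$ in $\mathrm{End}(M)$. It is a semisimple algebra. Writing $M$ additively, we have
$$\delta(v_1x_1,\dots,v_tx_t)=\delta(x)+\Lambda v\qquad(v\in M^t),$$
where $\Lambda$ is a matrix over $A$ independent of $x$. It can be found by evaluating $\delta$. Over a semisimple ring, $\Lambda\Lambda'\Lambda=\Lambda$ has a solution $\Lambda'$. Since $\Lambda$ is injective, $\Lambda'\Lambda=I$.

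Form a basis of $A$ from products of the $g_j$ in breadth-first order, discarding dependent ones. Use Gaussian elimination in this basis to choose a left inverse $\Lambda'$ over $A$. The choice depends on neither $x$ nor $X_i$. Exactly one $x$ satisfies $\Lambda'\delta(x)=0$.

For this $x$, apply the basis of $A$ to the entries of $\delta(x)$ in order, and discard dependent vectors. This gives a basis of $M$. Let $w_i=1$ for the extension with these lifts and this basis, and $w_i=0$ for all others.

*Case 2: $M$ is a product of nonabelian simple groups.* For a simple factor $S$, let $\bar G_S=S\times C_{\bar G}(S)$, with projection $\pi_S$ onto $S$. This subgroup has index at most $n|\mathrm{Out}(S)|$. Search decides membership in it and computes $\pi_S$. Breadth-first search with the $g_j$ gives a numbered coset table and Schreier generators for $\bar G_S$. Their images under $\pi_S$ form a generating tuple $\tau_S$ of $S$, which depends only on $S$ and the $g_j$.

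The data for the layer consist of an isomorphism $\varphi_S:T\to S$ from the standard copy for each $S$, and an ordering of the factors. Give $\varphi_S$ the weight $\omega_T(\varphi_S^{-1}\tau_S)$. As $\varphi_S$ varies, this tuple runs once through an $\mathrm{Aut}(T)$-orbit. So these weights sum to 1.

The *key* of $S$ consists of its name, its coset table, and $\varphi_S^{-1}\tau_S$. If distinct factors $S,S'$ had the same key, then $\pi_S$ and $\pi_{S'}$ would have the same domain and kernel. This is impossible, because $S'$ lies in the kernel of only the first. So exactly one ordering of the factors has increasing keys.

If conjugation by $x_l$ takes $S$ to $S'$, it defines an automorphism of $T$ through $\varphi_S$ and $\varphi_{S'}$. Multiplying $x_l$ by an element of $M$ changes these automorphisms by arbitrary and independent inner ones. As $M$ has trivial centre, exactly one choice of lifts puts them all in the transversals of Theorem 2(c).

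Let $w_i$ be the product of the weights of the $\varphi_S$ when the ordering and the lifts are these, and 0 otherwise. Its sum over the extensions is 1. □

Let $w$ be this GapP function multiplied by the indicator of candidates. Its values on candidates of larger rank do not matter. By Lemma 2, $w^*$ is supported on frames for $G$ and sums to 1. Therefore
$$[\,|G|=m\,]=\sum_z w^*(z)\,[\,|L(z)|=m\,],\qquad [h\in G]=\sum_z w^*(z)\,[h\in L(z)],$$
where $L(z)$ is the group of the frame $z$. The same sum gives each bit of $|G|$ and of the sorted list of composition factors. □

**Corollary 1.** *Membership, order verification and equality of subgroups of $\mathrm{GL}_d(\mathbf F_q)$ given by generators are in SPP, where $d$ and $\mathbf F_q$ are part of the input and $3\nmid q$. These problems are therefore low for PP, $\mathrm{C_=P}$ and every $\mathrm{Mod}_k\mathrm{P}$.*

*Proof.* By the theorems of Feit and Tits [12] and Landazuri and Seitz [17], a section ${}^2G_2(Q)$ of such a group has $Q\le d$. Since $d\le n$, every subgroup is admissible. Apply Theorem 1 and Lemma 1. □

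## 4 Presentations of simple groups

We first dispose of the easy cases of Theorem 2. Any finite set of groups can be handled by tables. The groups ${}^2G_2(q)$ with $q\le n$ have polynomial order and are handled by exhaustive search.

For $A_m$ with $m\ge7$, use the generators $t_i=(1\,2\,i)$, the relations $t_i^3=(t_it_j)^2=1$ for $i\ne j$, and $\mathrm{Aut}(A_m)=S_m$. For part (d), renumber the points in breadth-first order from each starting point. The least of the $m$ resulting tuples depends only on the orbit, and $\omega_T$ is its indicator.

From now on $T$ is of Lie type in characteristic $p$ and not of type ${}^2G_2$. After discarding finitely many groups, we have the following standard facts [10, 14, 22].

- $T$ is an explicit matrix group of dimension $O(n)$ over $\mathbf F_p$. It has a split BN-pair with torus $H\le N$, root groups $U_\alpha$, and Sylow $p$-subgroup $U=\prod_{\alpha>0}U_\alpha$.
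- For a simple root $\alpha$, the group $\langle U_\alpha,U_{-\alpha}\rangle$ is a central quotient of $\mathrm{SL}_2(Q)$, $\mathrm{SU}_3(Q)$ or $\mathrm{Sz}(Q)$. Each $u\in U_\alpha\setminus\{1\}$ is uniquely $u'm(u)u''$ with $u',u''\in U_{-\alpha}$ and $m(u)\in N$. The element $m(u)$ induces the reflection in $\alpha$, and these elements generate $N$.
- The simply connected version $\hat T$ is the universal central extension of $T$. Its centre has order $O(n)$, prime to $p$. Its torus is the direct product of the rank one tori of the simple roots.
- Each $U_\alpha$ equals $[H,U_\alpha]$ or is $N$-conjugate into $[U,U]$. The first holds over fields with more than three elements. The second follows from the commutator formulae for classical groups of large rank.

We use these coordinates in rank one.

*Type $\mathrm{SL}_2$.* Root elements are $u(t)$. The torus element $h(\lambda)=m(u(\lambda))m(u(1))^{-1}$ conjugates $u(t)$ to $u(\lambda^2t)$.

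*Type $\mathrm{SU}_3$.* Write $\bar a=a^Q$. The root element $u(a,b)$ is upper unitriangular with first row $(1,a,b)$, where $b+\bar b+a\bar a=0$. Its inverse is $u(-a,\bar b)$, and $m(u(a,b))=m_b=\mathrm{antidiag}(b,-\bar b/b,1/\bar b)$. The torus element $h(\lambda)=m_{\lambda b}m_b^{-1}$ acts by $(a,b)\mapsto(\lambda^2\bar\lambda^{-1}a,\lambda\bar\lambda b)$.

Fix $\iota\ne0$ with $\bar\iota=-\iota$. For $\lambda\notin\mathbf F_Q$, put $b_\lambda=\lambda/(\bar\lambda-\lambda)$. Then $b_\lambda$ has trace $-1$, $b_\lambda/\lambda$ has trace 0, and $b_\lambda\in\lambda\iota\mathbf F_Q^\times$.

*Type $\mathrm{Sz}$.* The product is $(a,b)(a',b')=(a+a',b+b'+a^\sigma a')$, where $\sigma^2$ is squaring. The torus acts by $(a,b)\mapsto(\lambda a,\lambda^{1+\sigma}b)$. It has odd order, and $m(huh^{-1})m(u)^{-1}=h^2$ for $h$ in it.

In every type these formulae express each torus element explicitly as $m(u)m(v)^{-1}$.

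*Proof (of Theorem 2(a) and (c)).* The standard generators are polycyclic sequences for all root groups, obtained from $\mathbf F_p$-bases of the coordinates. By the formulae above, every Bruhat normal form in $\hat T$ yields a word. Each element of $T$ comes from $|Z(\hat T)|$ normal forms. So search decides membership and finds a word.

The group $\mathrm{Aut}(T)$ is generated by inner, diagonal, field and graph automorphisms, all explicit on root elements [10, 14]. Modulo inner automorphisms, the diagonal ones form a group of order $|Z(\hat T)|$. To generate it we need only the $r$-parts of the multiplicative groups of the fields, for primes $r=O(n)$. Close these automorphisms under products modulo $\mathrm{Inn}(T)$, testing by search whether an automorphism is inner. □

*Proof (of Theorem 2(b)).* Put $\beta=n^C$ for a sufficiently large constant $C$. For each field $E$ occurring above we define a generating set $\Theta(E)$ of $E^\times$.

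If $p\le\beta$, it consists of 1 and a primitive element. If $p>\beta$, write $E=\mathbf F_p(\theta)$, and take the nonzero elements $c$ and $\theta+c$ for $c\in\mathbf F_p$. These generate $E^\times$: when $e=[E:\mathbf F_p]>1$, every nontrivial character $\chi$ satisfies $|\sum_c\chi(\theta+c)|\le(e-1)\sqrt p<p$ [16].

The *test elements* of a simple root group are as follows.

- Type $\mathrm{SL}_2$: the elements $u(\lambda)$ for $\lambda\in\Theta(\mathbf F_Q)$.
- Type $\mathrm{SU}_3$: the elements $u(0,\lambda\iota)$ for $\lambda\in\Theta(\mathbf F_Q)$, and $u(\mu,b_\lambda)$ for $\lambda\in\Theta(\mathbf F_{Q^2})\setminus\mathbf F_Q$. Here $\mu$ runs over at most three representatives of the norm one group modulo its cubes.
- Type $\mathrm{Sz}$: the elements $(1,0)$, $(1,1)$, and $(0,\lambda)$ for $\lambda\in\Theta(\mathbf F_Q)$.

Let $\tilde v$ denote the word of a root element $v$, and put $\tilde m(u)=(\tilde u')^{-1}\tilde u(\tilde u'')^{-1}$. Our relations are:

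1. the polycyclic presentations of $U$ and of every $U_\alpha$ on the standard generators;
2. $\tilde m(u)\,\tilde v\,\tilde m(u)^{-1}=\widetilde{m(u)vm(u)^{-1}}$ for each test element $u$ and standard generator $v$, where for $p>\beta$ we use only the parameters $0\le c<\beta$;
3. the words of the normal forms of the elements of $Z(\hat T)$, set equal to 1.

There are polynomially many, and they are SPP-computable.

Let $K$ be a finite group mapping onto $T$ with kernel $M$, where $|M|\le2^n$. Suppose $K$ is generated by lifts of the standard generators that satisfy the relations. It suffices to prove $M=1$, since we may apply this to the group generated by the pairs $(t_i,y_i)$ of Definition 2.

By (1), the groups $U$ and $U_\alpha$ have isomorphic lifts $\tilde U,\tilde U_\alpha\le K$. Let $\tilde N$ consist of the elements of $K$ that lie over $N$ and conjugate all lifted root elements as their images prescribe. It is a subgroup. Call a nonidentity element $u$ of a simple root group *good* if $\tilde m(u)\in\tilde N$. The relations (2) for $u$ say exactly that $u$ is good.

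The centrality argument in the next claim is Steinberg's [22].

**Claim 4.** *If all nonidentity elements of the simple root groups are good, then $M=1$.*

*Proof (of claim).* The group $K$ is generated by $\tilde U$ and the $\tilde m(u)$. Let $m$ be one of the latter, belonging to the root $\alpha$, and let $y\in\tilde N$. Since $m$ permutes the other positive root groups, $m\tilde Uy\subseteq\tilde Um\tilde U_\alpha y$.

If $y^{-1}\tilde U_\alpha y\le\tilde U$, this set lies in $\tilde U\tilde N\tilde U$. Otherwise $y^{-1}\tilde U_{-\alpha}y\le\tilde U$, and for $v\ne1$ in $U_\alpha$,
$$m\tilde vy=(m\tilde v'm^{-1})\,\big(m\,\tilde m(v)\,y\big)\,(y^{-1}\tilde v''y)\in\tilde U\tilde N\tilde U .$$
Hence $K=\tilde U\tilde N\tilde U$.

Suppose $\tilde u_1y\tilde u_2\in M$ with $y\in\tilde N$. Since $N\cap U=1$, we get $y\in M$ and $u_1u_2=1$. Then $y$ centralizes all lifted root elements. So $M$ is central.

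By the last of the standard facts, $K$ is perfect. It is therefore a quotient of $\hat T$ over $T$. As $|Z(\hat T)|$ is prime to $p$, the root elements of $\hat T$ map to our lifts. Now (3) gives $M=1$. □

The unitary and Suzuki cases of the next claim follow ideas of Hulpke and Seress [15] and Suzuki [23].

**Claim 5.** *If all test elements are good, then all nonidentity elements of the simple root groups are good.*

*Proof (of claim).* Goodness is preserved by inversion, and by conjugation by any torus element that lifts to $\tilde N$.

There is also a product rule. Let $u_1,u_2\in U_\alpha$ be good with $u_1u_2\ne1$, and put $u_3=m(u_1)u_1''u_2'm(u_1)^{-1}\in U_\alpha$. Then
$$\tilde u_1\tilde u_2=\tilde u_1'\,\tilde u_3\,\tilde m(u_1)\tilde m(u_2)\,\tilde u_2''.$$
Here $m(u_1)m(u_2)\in H$, so $u_3\ne1$ and
$$\tilde m(u_1u_2)=\tilde m(u_3)\,\tilde m(u_1)\,\tilde m(u_2).\tag{P}$$
Thus $u_1u_2$ is good if and only if $u_3$ is.

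*Type $\mathrm{SL}_2$.* The tests show that every $h(\lambda)$ lifts to $\tilde N$. Both $1$ and, for odd $Q$, a nonsquare belong to $\Theta(\mathbf F_Q)$. So every $u(t)$ with $t\neq0$ is good.

*Type $\mathrm{SU}_3$.* The same argument shows that every $u(0,b)\ne1$ is good. The remaining tests then show that every $h(\lambda)$ lifts.

Call $b$ good if all the elements $u(a,b)$ are good. This depends only on the class $[b]\in\mathbf F_{Q^2}^\times/\mathbf F_Q^\times$. A torus element whose parameter $\nu$ has norm one multiplies $a$ by $\nu^3$. Hence $[\iota]$, $[b_\lambda]$ and $[b_\lambda]^{-1}$ are good for each test value $\lambda\notin\mathbf F_Q$.

Apply (P) to $u_1=u(a,b_\lambda)$ and $u_2=u(0,t\iota)$, with $t\in\mathbf F_Q^\times$. Then $u_1u_2=u(a,b_\lambda+t\iota)$, and comparing matrices gives $u_3=u(a_3,b_3)$ with
$$b_3=(b_\lambda+t\iota)\,\bar b_\lambda/(t\iota).$$
The construction commutes with the automorphisms $(a,b)\mapsto(\nu a,b)$ for $\nu\bar\nu=1$. So $a_3$ takes all its possible values as $a$ does.

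Consequently $\gamma=[b_\lambda+t\iota]$ is good if and only if $\gamma/[\lambda]$ is. This covers every class $\gamma$ except $[b_\lambda]$ and $[\iota]$. For those two, both $\gamma$ and $\gamma/[\lambda]$ are already good. Since the $[\lambda]$ generate the group of classes, all classes are good.

*Type $\mathrm{Sz}$.* The tests lift the torus, so every $z=(0,b)\ne1$ is good. As $z$ is an involution, $z''=(z')^{-1}$. The elements $z'$ form one torus orbit. For $z=(0,1)$, the element $z'$ has order 4, as one sees in $\mathrm{Sz}(2)\cong\mathrm{AGL}_1(5)$. So conjugation by $m((0,1))$ takes this orbit to the orbit of $(1,0)$ or of $(1,0)^{-1}$.

Apply (P) to pairs of distinct involutions. It shows that all the elements $(x,0)^{-1}(y,0)$, or all the elements $(x,0)(y,0)^{-1}$, are good, where $x,y$ are distinct and nonzero. Torus orbits with $a\ne0$ are classified by $b/a^{1+\sigma}$. On these two families it equals $(x/(x+y))^\sigma$ and $y/(x+y)$ respectively. Either expression takes all values except 0 and 1, and those two orbits were tested. □

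Claims 4 and 5 finish the proof for $p\le\beta$. Suppose that $p>\beta$ and $M\ne1$. Passing to a quotient of $K$, we may assume that $M$ is a minimal normal subgroup. The next claim then gives a contradiction.

**Claim 6.** *Under these assumptions all test elements are good.*

*Proof (of claim).* The relations lift $h(c)$ to $\tilde N$ for $0<c<\beta$. A simple root group is generated by elements on which $h(c)$ acts as the power $c$ or $c^2$. These are the elements $u(t)$, or $u(a,-a\bar a/2)$ and $u(0,b)$. So $K$ is generated by elements of order $p$, each conjugate to at least $(\beta-1)/2$ of its powers.

In characteristic other than $p$, a nontrivial image of such an element has at least that many eigenvalues. Hence $K$ has no nontrivial representation of dimension less than $(\beta-1)/2$ in any such characteristic.

*Case 1: $M$ is an elementary abelian $r$-group, $r\ne p$.* Its dimension is at most $n$, so it is central. Lifts of $p$-power order are then unique, and all relations of the form (2) hold.

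*Case 2: $M$ is an elementary abelian $p$-group.* The group $\tilde U$ complements $M$ in a Sylow $p$-subgroup of $K$. By Gaschütz's theorem, $K=M\rtimes T$. The affine action on $M$ and the matrix representation of $T$ embed $K$ in $\mathrm{GL}_D(\mathbf F_p)$ with $D=O(n)$.

*Case 3: $M=S^j$ with $S$ nonabelian simple.* Both $j$ and $|\mathrm{Out}(S)|$ are less than $p$, and $K$ is generated by $p$-elements. So $j=1$ and $K\cong S\times T$. By the classification, $S$ has a faithful representation of dimension $O(n)$ over some prime field. That field must be $\mathbf F_p$. Again $K\le\mathrm{GL}_D(\mathbf F_p)$ with $D=O(n)$.

In Cases 2 and 3, each lifted generator $y$ satisfies $y^e=\sum_{j<D}\binom ej(y-1)^j$, which is a polynomial in $e\in\mathbf F_p$. Consider one family of test elements $u$, with parameter $c$. The coordinates of $u,u',u''$ and $m(u)vm(u)^{-1}$ are rational expressions of bounded degree in $c$, $\theta+c$ and their Galois conjugates. So the exponents in their words are rational functions of $c$ over $\mathbf F_p$, of degree $n^{O(1)}$. The denominators can be taken to be norms that are nonzero wherever the test element is defined.

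After clearing denominators, each matrix entry of relation (2) is a polynomial equation in $c$. Its degree is $n^{O(1)}$, with an exponent independent of $C$. It holds for at least $\beta-1$ values of $c$. For large $C$ it therefore holds for all of them. □

This proves Theorem 2(b). □

## 5 Breaking symmetry in simple groups

It remains to prove Theorem 2(d) for the groups $T$ of Section 4. Let $V$ be the matrix algebra spanned by $T$ over $\mathbf F_p$. It has dimension $O(n^2)<\beta$, and $T$ acts faithfully on it by conjugation. Fix coordinates on $V$, and identify its ordered bases with matrices $x\in\mathrm{GL}(V)$. Then $T$ is a subgroup of $\mathrm{GL}(V)$ and acts freely on bases by left multiplication.

**Lemma 3.** *Some GapP function sums to 1 on every $T$-orbit of bases of $V$.*

*Proof.* We begin with a subroutine in the manner of [1]. Let $R$ be an $r$-group with a polycyclic sequence, and let $\Gamma\le R$ have an SPP-computable membership test. Call $j$ a *pivot* of $\Gamma$ if $\Gamma\cap R_j\ne\Gamma\cap R_{j-1}$.

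Each left coset of $\Gamma$ has exactly one element whose exponents vanish at all pivots. Existence follows by clearing them from the top, and uniqueness by counting. So, once the pivots are known, search finds an element in any recognizable coset or reports that the set is empty. Applying this to $\Gamma\cap z_jR_{j-1}$ for $j=1,2,\dots$ finds the pivots and generators of $\Gamma$. These depend only on $\Gamma$ and the sequence, and they provide a new membership test for $\Gamma$.

The next claim uses canonical subcosets, an idea of Babai and Luks [7].

**Claim 7.** *Let $r=p$ or $r\le\beta$. Given a polycyclic sequence for an $r$-subgroup $R\le T$, an SPP-computable rule selects exactly one basis from each $R$-orbit.*

*Proof (of claim).* Start with $Rx$. We maintain a subgroup $\Gamma$ and a set $\Gamma y\subseteq Rx$, both depending only on the sequence and on $Rx$.

While $\Gamma\ne1$, we define a nonconstant function $\kappa$ on $\Gamma y$ whose fibres are the orbits of a normal subgroup of $\Gamma$. We then choose one of its values. Both steps depend only on the sequence, $\Gamma$ and $\Gamma y$. The subroutine finds the chosen fibre, and we continue with it. After at most $n$ rounds one basis remains.

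If $r=p$, use coordinates in which $R$ is upper unitriangular. Let $\kappa$ be the leftmost nonconstant entry in the lowest nonconstant row. Since the lower rows are constant, $g\mapsto\kappa(gy)-\kappa(y)$ is a homomorphism onto $\mathbf F_p$. In particular the entry can be located using the generators of $\Gamma$. Choose the value 0.

If $r\ne p$, compute from the generators of $\Gamma$ a nontrivial irreducible submodule $W\le V$. The subspace $W'=y^{-1}W$ is constant on $\Gamma y$. There are two cases.

Suppose $\Gamma|_W$ is abelian. It spans a field $E$, over which $W$ is a line. Let $w,w'$ be the first vectors of the reduced echelon bases of $W,W'$, and define $\kappa(y)\in E^\times$ by $yw'=\kappa(y)w$. The values form a coset of an $r$-subgroup of $E^\times$. Compute a generator of the $r$-part of $E^\times$, and choose the value whose $r$-component has least discrete logarithm.

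Otherwise, use the subroutine to find the centre and second centre of $\Gamma|_W$. Choose $z$ in the second centre but not in the centre, with $z^r$ central. The centre is cyclic, so the homomorphism $g\mapsto[z,g]$ has image of order $r$. Hence $\kappa(y)=y^{-1}zy|_{W'}$ takes exactly $r$ values. List them and choose the least. □

**Claim 8.** *For each prime $r$ dividing $|T|$, there are a GapP function $f_r$ and an SPP-computable integer $A_r$, prime to $r$, such that $f_r$ sums to $A_r$ on every $T$-orbit of bases.*

*Proof (of claim).* Write $|T|=r^aJ$ with $r\nmid J$. We construct a recognizable family of rules, each selecting one basis from every orbit of some Sylow $r$-subgroup. Each rule thus selects $J$ bases from every $T$-orbit. We give the rules GapP weights with a known total prime to $r$. Then $f_r(x)$ is the total weight of the rules that select $x$.

*Case 1: $r=p$ or $r\le\beta$.* For a Sylow subgroup $R$, put $Z_0=1$ and
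$$Z_{i+1}=\{g\in R: g^r\in Z_i,\ [g,R]\subseteq Z_i\}.$$
The subroutine computes this series. Its factors are elementary abelian, say of ranks $d_1,d_2,\dots$.

Our rules are those of Claim 7 for the polycyclic sequences $z_1,\dots,z_a$ in $T$ with two properties. The chain $(R_j)$ refines $(Z_i)$, and each $z_j$ is the element selected from $R_{j-1}z_j$ by the rule for $z_1,\dots,z_{j-1}$.

Such a sequence is determined by a complete flag in each factor of $(Z_i)$ and a generator of each $R_j/R_{j-1}$. So each Sylow subgroup has
$$P'=\prod_i\prod_{l=1}^{d_i}(r^l-1)$$
of them. This number divides $P=\prod_{l=1}^a(r^l-1)$, the quotient being a Gaussian multinomial coefficient.

Give a sequence the weight $(P/P')\,|N_T(R):R|$. The index is a GapP function, since it counts the selected elements of $N_T(R)$. By Sylow's theorem the total weight is $PJ$, which is prime to $r$.

*Case 2: $r\ne p$ and $r>\beta$.* Let $o$ be the order of $p$ modulo $r$, and let $r^e$ be the $r$-part of $p^o-1$. Here $r$ divides neither the order of the Weyl group nor the degree of the field of definition. So a Sylow subgroup $R$ is isomorphic to $(\mathbf Z/r^e)^k$, with $k=a/e$ ([9], [14, Theorem 4.10.2]). The elementary abelian subgroups $\Omega\le T$ of order $r^k$ are therefore all conjugate. We work with $\Omega\le R$ and never need generators of $R$.

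On each nontrivial homogeneous component $V_i$ of $V$ under $\Omega$, the group $\Omega$ spans a field $E_i$ of order $p^o$. For $y\in\mathrm{GL}(V)$ centralizing $\Omega$, let $\chi_i(y)$ be the $r$-component of $\det_{E_i}(y|_{V_i})$. It lies in a cyclic group of order $r^e$. Since $\dim V<r$, the kernel of $\chi_i$ on $\Omega$ is the kernel of the action on $V_i$, which has index $r$.

Scan the components in lexicographic order, keeping those that shrink the common kernel. This keeps $k$ components, and gives a homomorphism $\chi$ that is injective on $\Omega$. It is then injective on $R$. Comparing orders, $\chi$ maps $R$ bijectively onto the product of the $k$ cyclic groups.

Our rules are indexed by the bases $z_1,\dots,z_k$ of the groups $\Omega$ in which $z_j$ acts trivially on every kept component except the $j$th. Each $\Omega$ has $(r-1)^k$ such bases.

Given $x$, the matrices $x^{-1}z_jx$ are constant on $Rx$. From these matrices and the $z_j$ alone, compute $x_0\in\mathrm{GL}(V)$ with $x_0^{-1}z_jx_0=x^{-1}z_jx$ for all $j$, by matching bases of corresponding components. Then $xx_0^{-1}$ centralizes $\Omega$. Select $x$ if $\chi(xx_0^{-1})=1$. Exactly one element of $Rx$ is selected.

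Give the rule the weight $|N_T(\Omega):R|$, again obtained by counting selected elements. The total weight is $(r-1)^kJ$, which is prime to $r$. □

The numbers $|T|$ and $A_r$ have greatest common divisor 1. Compute integers with $c_0|T|+\sum_rc_rA_r=1$. The function $c_0+\sum_rc_rf_r$ proves the lemma. □

*Proof (of Theorem 2(d)).* Let $\tau$ be a generating tuple of $T$. Taking products of its entries in breadth-first order and discarding dependent ones gives a basis $x(\tau)$ of $V$. The map $\tau\mapsto x(\tau)$ commutes with the action of $T$, and both actions are free. So Lemma 3 yields a GapP function $f$ that sums to 1 on every $T$-orbit of generating tuples.

The $\mathrm{Aut}(T)$-orbit of $\tau$ splits into $|\mathrm{Out}(T)|$ orbits of $T$, which Theorem 2(c) lets us enumerate. Put
$$\omega_T(\tau)=f(\tau)\prod_O\ \sum_{\tau'\in O,\ \tau'>\tau}f(\tau'),$$
where $O$ ranges over those of the $T$-orbits that do not contain $\tau$, and tuples are ordered lexicographically.

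Expand the product of the sums of $f$ over all the $T$-orbits, and group the terms by their least tuple. The result is the sum of $\omega_T$ over the $\mathrm{Aut}(T)$-orbit. This sum is therefore 1. □

We have not been able to remove the restriction on Ree groups, because we have no analogue of Claim 5 for ${}^2G_2(q)$. An unpublished proof by Hulpke, Kassabov, Seress and Wilson that these groups have short presentations is reported in [18]. We have not used it, and our argument would also need the presentations to be constructible. Can $n$-presentations of the Ree groups be computed with an SPP oracle?
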